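# Insensitive Functions Are No Harder than Sums

Claude

*Autonomous unpublished manuscript*

Dwork, McSherry, Nissim and Smith (2006) carried private data analysis from sums to arbitrary functions of low sensitivity. They suggested that low sensitivity should permit accurate release whatever distance is placed on the output. The optimal error for sums has since been studied in depth, using mechanisms that split each row's contribution into parts. A general function has no such contributions to split.

We show that, under concentrated differential privacy, the same splitting applies to every function, in every norm. For Euclidean error and any set of allowed increments, general functions of $n$ bits can be released as accurately as the hardest sum with those increments, up to an absolute constant. The same holds up to logarithmic factors when sensitivity and error are measured in any two symmetric norms, or any two unitarily invariant matrix norms. In those cases we give a formula for the optimal error.

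For example, a matrix-valued function of $n$ bits with sensitivity 1 in operator norm can be released with error $\sqrt n$, up to factors logarithmic in $n$ and the dimension.

## 1 Introduction

A curator holds a dataset $x$ of $n$ rows and wishes to publish an approximation to $f(x)\in\mathbb R^k$. Dwork et al. (2006) showed that it is enough to know how far one row can move $f$. In Section 3.3 of their paper they proposed that this principle should hold for any distance on the output. We ask how much error such knowledge forces.

Suppose every increment of $f$ between neighboring datasets lies in a set $K$. The simplest such functions are the sums $\sum_i x_iv_i$, where individual $i$ holds a bit $x_i$ and $v_i\in K$. Reconstruction attacks in the style of Dinur and Nissim (2003) limit the accuracy with which these can be released. Can a nonlinear function with the same increments be harder?

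Data-independent noise treats all these functions alike, but its magnitude can grow polynomially with $k$. For sums one can do better. Write $v_i=v_i'+v_i''$, where the $v_i'$ lie in an ellipsoid that is cheap to cover with noise, and the $v_i''$ largely cancel when added with random signs. The two resulting sums are then released by different methods.

For a general $f$ we can still split each increment. However, the pieces need not add up to zero around a cycle of datasets, so they need not be the increments of any function. Under pure differential privacy, general functions really are harder than sums (De, 2012; see Example 1). We show that the obstacle disappears under concentrated differential privacy, and hence under $(\varepsilon,\delta)$-differential privacy.

### 1.1 Contributions

In this summary, rows are single bits and the privacy parameter is constant. The theorems allow any finite collection of datasets and any neighbor relation.

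**A Mechanism for Every Norm (Section 3).** Suppose $K$ lies in the sum of an ellipsoid and a set $K'$. We release any function with increments in $K$, with an error that has two terms. The first is the norm of Gaussian noise shaped like the ellipsoid. The second is the largest expected norm of a martingale with $O(n\log(2nk))$ steps from $K'$. In particular, sensitivity 1 in a $p$-uniformly smooth norm permits error $O((n\log(2nk))^{1/p})$. The mechanism accesses the data only by adding Gaussian noise to adaptively chosen functions of low $L_2$ sensitivity.

**Sums Are the Hardest Case (Section 4).** For Euclidean error and every $K$, our bound matches the error needed for sums up to an absolute constant. For every pair of symmetric norms, and every pair of unitarily invariant norms, it matches up to logarithmic factors. In all these settings, reconstruction attacks on sums account for the entire worst-case cost of privacy.

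### 1.2 Related Work

**Sum Queries.** Hardt and Talwar (2010) related the optimal noise for sums to the geometry of $K$, and Muthukrishnan and Nikolov (2012) connected it with discrepancy. The closest precursors of our results are Nikolov et al. (2013) and Nikolov (2015). They obtain nearly optimal Euclidean error for sums on small datasets by treating the long and short axes of an ellipsoid separately. For general norms and large datasets, or for unbiased mechanisms, see Edmonds et al. (2020) and Nikolov and Tang (2024).

**General Functions.** The median mechanism (Roth and Roughgarden, 2010) and boosting for queries (Dwork et al., 2010) answer $k$ real queries of sensitivity 1 with error $\sqrt n\,\mathrm{polylog}(nk)$. This is the case of the $\ell_\infty$ norm. Reducing another norm to it can take exponentially many queries. Random projections handle the Euclidean ball (compare Nikolov, 2023). We know of no published comparison with sums for arbitrary $K$, or of nearly optimal bounds for general functions in matrix norms.

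### 1.3 Discussion

Our results concern the existence of mechanisms, and we make no claim of efficiency. We also do not claim optimal dependence on the privacy parameter or on the length of a row. The upper bound holds for every norm, but we prove that it is tight only for the classes described here.

## 2 Definitions

Let $\mathcal X$ be a set of $N\ge2$ datasets with a symmetric neighbor relation, and put $L=\lceil\ln N\rceil$. For $n$ rows from a domain $D$, this is $\lceil n\ln|D|\rceil$. We assume the neighbor graph is connected, since components can be treated separately. An *edge* is an ordered pair of distinct neighbors, and $\nabla f(x,y)=f(x)-f(y)$.

Error is measured in a norm $\|\cdot\|$ on $\mathbb R^k$, with dual $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball. The notation $\lesssim$ hides an absolute constant. The *error* of a mechanism $\mathcal M$ for $f$ is $\max_x\mathbb E\|\mathcal M(x)-f(x)\|$.

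**Definition 2.1.** *Let $K=-K$ be a compact subset of $\mathbb R^k$. A function $f:\mathcal X\to\mathbb R^k$ has* sensitivity $K$ *if $\nabla f\in K$ on every edge.*

**Definition 2.2** (Bun and Steinke, 2016)**.** *A mechanism is* $\rho$-zCDP *if, for every edge $(x,y)$ and every $\alpha>1$, the Rényi divergence of order $\alpha$ between $\mathcal M(x)$ and $\mathcal M(y)$ is at most $\rho\alpha$.*

Our benchmark asks only for a weak guarantee, which strengthens the comparison.

**Definition 2.3.** *$\mathrm{Sum}_n(K)$ is the supremum, over $n'\le n$ and $v_1,\dots,v_{n'}\in K$, of the infimal error of a $(1,\frac14)$-differentially private mechanism for $x\mapsto\sum_ix_iv_i$ on $\{0,1\}^{n'}$. Here neighbors differ in one bit.*

*Example 1 (Pure privacy; after De, 2012).* Let $8$ divide $n$, and take a code $\mathcal C\subset\{0,1\}^n$ with distance $n/4$ and at least $e^{n/8}$ words. Choose unit vectors $e_c\in\mathbb R^{O(n)}$ at mutual distance at least 1, and set
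$$f(x)=\sum_{c\in\mathcal C}\max\{0,\ n/8-d_H(x,c)\}\,e_c .$$
This function has sensitivity $B$. A mechanism with Euclidean error below $n/32$ identifies each codeword with probability above $1/2$. If it is $\varepsilon$-differentially private, group privacy gives $|\mathcal C|e^{-\varepsilon n}\le2$, which fails for $\varepsilon=1/10$ and large $n$. In contrast, randomized response releases any sum of sensitivity $B$ with error $O(\sqrt n)$. $\diamondsuit$

### 2.1 Basic Properties

We use the following facts from Bun and Steinke (2016).

- If $|\nabla h|\le s$ on every edge, then $h(x)+N(0,\sigma^2I)$ is $s^2/(2\sigma^2)$-zCDP.
- The parameter $\rho$ adds under adaptive composition. It is preserved by postprocessing and by data-independent mixtures.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\,\delta)$-differential privacy.

Thus $\rho=\varepsilon^2/(9\ln(1/\delta))$ gives $(\varepsilon,\delta)$-privacy for $\varepsilon\le1$ and $\delta\le1/e$. Also, $\rho=1/10$ gives $(1,\frac14)$-privacy.

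We use the minimax theorem in the following form. If $I$ is finite and $C\subset[0,\infty)^I$ is nonempty and convex, then
$$\inf_{c\in C}\max_ic_i=\max_w\inf_{c\in C}\sum_iw_ic_i,\tag{1}$$
where $w$ ranges over distributions on $I$.

**Observation 1.** *Let $R>0$. Suppose that for every prior on $\mathcal X$, some $\rho$-zCDP mechanism has expected error at most $R$ on a dataset drawn from that prior. Then some $\rho$-zCDP mechanism has error at most $2R$.*

This is (1) applied to the vectors of expected errors. The prior affects only accuracy; privacy is always required on every edge.

## 3 Splitting Sensitivity

For a matrix $A$ with $k$ rows, let $\ell(A)=\mathbb E\|Ag\|$, where $g$ is a standard Gaussian vector. For a compact set $K'=-K'$, let
$$M_T(K')=\sup\mathbb E\|\xi_1+\dots+\xi_T\|,$$
where the supremum is over martingale difference sequences with values in the convex hull of $K'$.

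**Theorem 3.1.** *Let $f$ have sensitivity $K\subset AB+K'$, and let $0<\rho\le1$. Put $r=\lceil\log_2(2kL/\rho)\rceil$ and $T=r\lceil L/\rho\rceil$. For every norm, there is a $\rho$-zCDP mechanism for $f$ with error*
$$\lesssim\ \ell(A)/\sqrt\rho+M_T(K').$$
*For the Euclidean norm, $M_T(K')$ may be replaced by $\sqrt{L/\rho}\,\max_{v\in K'}|v|$.*

The mechanism has two stages. The first queries insensitive functions of large posterior variance, which leaves a posterior satisfying a Poincaré inequality. That inequality supplies a rapidly mixing random walk on datasets. The second stage uses the walk to turn the two pieces of the increments into functions. One function is released with noise, and the other is small enough to discard.

### 3.1 Localizing the Posterior

For a distribution $\pi$ on $\mathcal X$ and a function $h$ with values in a Euclidean space, write $\mathrm{Var}_\pi(h)=\mathbb E_\pi|h-\mathbb E_\pi h|^2$. Define
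$$\lambda(\pi)=\max\{\mathrm{Var}_\pi(h):\ |\nabla h|\le1\text{ on every edge}\}.$$
We may take $h$ to have values in $\mathbb R^N$ and to vanish at a fixed dataset. The maximum is then over a compact set, and a maximizer can be chosen measurably in $\pi$. The posterior-dependent choice in Section 3.2 can be made measurable in the same way.

**Lemma 3.2.** *For every prior and every $\rho>0$, there is a $\rho$-zCDP mechanism whose posterior $\pi$ satisfies $\mathbb E\lambda(\pi)\le4L/\rho$.*

*Proof.* Choose $J$ so large that $\eta=2\rho/J$ satisfies $\eta N^2\le8$. Let $\pi_j$ be the posterior after $j$ answers. Answer $j+1$ is $h(x)+N(0,I/\eta)$, where $h$ attains $\lambda(\pi_j)$. The $J$ answers together are $\rho$-zCDP.

Condition on the first $j$ answers. Let $p_x$ be the density of the next answer, let $\bar p$ be its average over $x\sim\pi_j$, and draw $x,x'$ independently from $\pi_j$. The mutual information between $x$ and the next answer is
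$$\begin{aligned}
\mathbb E\,\mathrm{KL}(p_x\|\bar p)&\ge\mathbb E\int(\sqrt{p_x}-\sqrt{\bar p})^2\ \ge\ \tfrac12\,\mathbb E\int(\sqrt{p_x}-\sqrt{p_{x'}})^2\\
&=\mathbb E\big[1-e^{-\eta|h(x)-h(x')|^2/8}\big]\ \ge\ \eta\lambda(\pi_j)/8 .
\end{aligned}$$
The second inequality holds because the mean minimizes expected squared distance. The last uses $1-e^{-u}\ge u/2$ on $[0,1]$.

The total information is at most $\ln N$, so $\frac1J\sum_{j<J}\mathbb E\lambda(\pi_j)\le4L/\rho$. Stop after a uniformly random number $j\in\{0,\dots,J-1\}$ of answers. □

For a distribution $w$ on edges, let $\mathcal E_w(u)=\mathbb E_w|\nabla u|^2$. Averaging $w$ with its reversal does not change $\mathcal E_w$, so we always take $w$ symmetric.

**Lemma 3.3.** *For every $\pi$ there is a $w$ such that $\mathrm{Var}_\pi(u)\le\lambda(\pi)\,\mathcal E_w(u)$ for all $u$.*

*Proof.* This is trivial if $\lambda(\pi)=0$. Otherwise, consider the vectors $(|\nabla u(e)|^2)_e$ over Euclidean-valued $u$ of variance 1. They form a convex set, as one sees by passing to $(\sqrt\theta\,u,\sqrt{1-\theta}\,u')$. Each has a coordinate at least $1/\lambda(\pi)$. Apply (1). □

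### 3.2 Constructing the Mechanism

A *field* is a vector-valued function on edges with $F(y,x)=-F(x,y)$. The next lemma provides an approximate inverse of $\nabla$ that applies to every field.

**Lemma 3.4.** *Let $w$ be positive on every edge, let $t>0$, and suppose $\mathrm{Var}_\pi(u)\le\frac t2\mathcal E_w(u)$ for all $u$. For each integer $r\ge1$ there is a linear map $\Phi$ from real fields to real functions on $\mathcal X$ which, applied coordinatewise, satisfies the following.*

*(a) $\mathbb E_\pi|f-\mathbb E_\pi f-\Phi\nabla f|^2\le4^{-r}\,\mathrm{Var}_\pi(f)$ for every $f$.*

*(b) $\mathbb E_\pi\Phi F=0$ and $\mathcal E_w(\Phi F)\le9\max|F|^2$ for every field $F$.*

*(c) If $F$ takes values in $K'$, then for every norm and every integer $T\ge1$,*
$$\mathbb E_\pi\|\Phi F\|\le2\big(1+r(t+1)/T\big)M_T(K').$$

We defer its proof to Section 3.3.

*Proof of Theorem 3.1.* If the claimed bound is zero, then $f$ is constant. Otherwise, by Observation 1, we may fix a prior. Run Lemma 3.2 with budget $\rho/2$. Let $\pi$ be the posterior and $\lambda=\lambda(\pi)$, so that $\mathbb E\lambda\le8L/\rho$.

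Write $\nabla f=Aa+F$, where $a$ and $F$ are fields with values in $B$ and $K'$. To do so, split the increment on one orientation of each edge and negate both pieces on the other.

Let $w'$ be any distribution on edges. Let $w$ be the average of three distributions: $w'$, the one from Lemma 3.3, and the uniform one. Lemma 3.4 applies with $t=6\lambda+1$. Put $h=\Phi a$. Part (b) gives
$$\mathcal E_{w'}(h)\le3\,\mathcal E_w(h)\le27.\tag{2}$$

By linearity,
$$f-\mathbb E_\pi f-Ah=\Phi F+(f-\mathbb E_\pi f-\Phi\nabla f).$$
Let $s=\max_{v\in K}\|v\|$. John's theorem gives a Euclidean norm $|\cdot|_0$ with $|v|_0\le\|v\|\le\sqrt k\,|v|_0$. In that norm, the variance of $f$ is at most $\lambda s^2$. Part (c), together with part (a) in that norm, yields
$$\mathbb E_\pi\|f-\mathbb E_\pi f-Ah\|\le2\Big(1+\frac{r(6\lambda+2)}T\Big)M_T(K')+2^{-r}s\sqrt{k\lambda}.\tag{3}$$

Bound (2) holds only on average over edges, while privacy needs a bound on every edge. However, condition (3) does not involve $w'$, and the functions $h$ satisfying it form a convex set. Hence the vectors that dominate $(|\nabla h(e)|^2)_e$ for some such $h$ also form a convex set. By (1) and (2), some $h$ satisfying (3) has $|\nabla h|\le6$ on every edge.

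For this $h$, compute $Y=h(x)+N(0,(36/\rho)I)$, which costs $\rho/2$. Output $\mathbb E_\pi f+AY$. Given the first stage, the expected error is at most $6\ell(A)/\sqrt\rho$ plus the right side of (3).

By the choices of $r$ and $T$, the right side of (3) has expectation at most $102M_T(K')+2s$. Finally, $s\le2\ell(A)+M_T(K')$. This is because $\|Au\|\le\sqrt{\pi/2}\,\ell(A)$ for $u\in B$, and $\|v\|\le M_T(K')$ for $v\in K'$.

In the Euclidean case, let $\eta=\max_{v\in K'}|v|$. Part (b) and the Poincaré inequality give $\mathbb E_\pi|\Phi F|\le3\eta\sqrt{t/2}$. Use this in place of part (c) in (3), together with $s\le2\ell(A)+\eta$. □

### 3.3 Proving that Random Walks Integrate Fields

*Proof of Lemma 3.4.* Put $c(x,y)=t\,w(x,y)$ on edges, $c(x,x)=\pi(x)$, and $d(x)=\sum_yc(x,y)$. Then $\sum_xd(x)=t+1$. Consider the irreducible walk that steps from $x$ to $y$ with probability $c(x,y)/d(x)$. Call a step from $x$ to itself a *pause*, and set $F(x,x)=0$.

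Define $\Phi F(x)$ as the expected sum of $F$ along the walk from $x$ up to its $r$th pause. Let $h_0$ be the same quantity for the first pause. Let $Qg(x)$ be the expected value of $g$ at the location of the first pause. By the Markov property,
$$\Phi F=\sum_{j=0}^{r-1}Q^jh_0.$$

Write $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|_\pi$ for the inner product and norm of $L_2(\pi)$. Introduce a second inner product
$$[u,v]=\langle u,v\rangle_\pi+\tfrac t2\,\mathbb E_w\langle\nabla u,\nabla v\rangle,$$
with norm $[u]$. By the symmetry of $w$,
$$[u,v]=\sum_x\Big\langle d(x)u(x)-t\sum_yw(x,y)u(y),\ v(x)\Big\rangle.$$
Conditioning on the first step therefore gives, for all $v$,
$$[Qg,v]=\langle g,v\rangle_\pi,\qquad[h_0,v]=\tfrac t2\,\mathbb E_w\langle F,\nabla v\rangle.\tag{4}$$
Taking $v$ constant shows that $Q$ preserves $\pi$ and that $\mathbb E_\pi h_0=0$.

Similarly, let $\theta(x)$ be the expected number of steps up to and including the first pause. Then $[\theta,v]=\sum_xd(x)v(x)$, so $\mathbb E_\pi\theta=t+1$.

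*Part (a).* If $g$ has mean zero, so does $Qg$. The Poincaré inequality and (4) give
$$2\|Qg\|_\pi^2\le[Qg]^2\le\|g\|_\pi\|Qg\|_\pi.$$
Hence
$$\|Qg\|_\pi\le\tfrac12\|g\|_\pi\qquad\text{and}\qquad[Qg]\le\|g\|_\pi.\tag{5}$$
For $F=\nabla f$ the sum along the walk telescopes, so $\Phi\nabla f=f-Q^rf$. Thus $f-\mathbb E_\pi f-\Phi\nabla f=Q^r(f-\mathbb E_\pi f)$, and (5) proves (a).

*Part (b).* Every $Q^jh_0$ has mean zero. By (4) and Cauchy–Schwarz, $[h_0]\le\sqrt{t/2}\,\max|F|$. By (5), $[Q^jh_0]\le2^{1-j}[h_0]$ for $j\ge1$. Therefore
$$\tfrac t2\,\mathcal E_w(\Phi F)\le[\Phi F]^2\le9[h_0]^2\le\tfrac{9t}2\max|F|^2.$$

*Part (c).* Start the walk at $x_0\sim\pi$, and let its $r$th pause be the step from $x_\tau$ to $x_{\tau+1}=x_\tau$. Since $Q$ preserves $\pi$, we have $\mathbb E(\tau+1)=r(t+1)$. A trajectory $(x_0,\dots,x_\tau)$ containing exactly $r-1$ pauses has probability
$$\frac{\pi(x_0)\,\pi(x_\tau)\prod_{i<\tau}c(x_i,x_{i+1})}{\prod_{i\le\tau}d(x_i)}.$$
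This is unchanged when the trajectory is reversed.

Let $b(x)$ be the expected value of $F$ on a step from $x$, and put
$$S=\sum_{i=0}^{\tau}F(x_i,x_{i+1}),\qquad Z=S-\sum_{i=0}^{\tau}b(x_i).$$
Reversal negates $S$ and preserves $\sum_ib(x_i)$. So if $Z'$ is the value of $Z$ on the reversed trajectory, then $S=(Z-Z')/2$, and $Z'$ has the law of $Z$. Consequently
$$\mathbb E_\pi\|\Phi F\|\le\mathbb E\|S\|\le\mathbb E\|Z\|.$$

The terms $\mathbf 1_{\{i\le\tau\}}(F(x_i,x_{i+1})-b(x_i))$ are martingale differences in twice the convex hull of $K'$. Group them into blocks of length $T$. Block $j\ge0$ vanishes unless $\tau\ge jT$, an event determined by $x_0,\dots,x_{jT}$. Hence
$$\mathbb E\|Z\|\le2M_T(K')\sum_{j\ge0}\Pr(\tau\ge jT)\le2M_T(K')\,(1+\mathbb E\tau/T).\qquad\square$$

### 3.4 Smooth Norms and Curved Spaces

A norm is $p$-uniformly smooth with constant $S$, for $1<p\le2$, if
$$\tfrac12(\|u+v\|^p+\|u-v\|^p)\le\|u\|^p+S^p\|v\|^p\quad\text{for all }u,v.$$
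Its unit ball then satisfies $M_T\lesssim ST^{1/p}$ (Pisier, 1975). Taking $A=0$ in Theorem 3.1 gives the following.

**Corollary 3.5.** *For $0<\rho\le1$, a function of sensitivity 1 in such a norm has a $\rho$-zCDP mechanism with error $\lesssim S\big((L/\rho)\log(2kL/\rho)\big)^{1/p}$.*

The first stage alone handles some nonlinear output spaces. One example is the space of positive definite matrices with the affine-invariant metric.

**Corollary 3.6.** *Let $\mathcal Z$ be a complete, simply connected Riemannian manifold of nonpositive sectional curvature. Every $f:\mathcal X\to\mathcal Z$ of sensitivity 1 has a $\rho$-zCDP mechanism whose output is at expected distance $\lesssim\sqrt{L/\rho}$ from $f(x)$, whatever the dimension.*

*Proof.* Observation 1 applies to any loss, so fix a prior. Run Lemma 3.2 and output the barycenter $z$ of $f$ under the posterior. The map $\exp_z^{-1}$ is 1-Lipschitz and preserves distances from $z$, and $\exp_z^{-1}\circ f$ has posterior mean zero. Thus $\mathbb E_\pi d_{\mathcal Z}(f,z)^2\le\lambda(\pi)$. □

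### 3.5 Bibliographic Notes and Discussion

Lemma 3.2 is a private form of stochastic localization, and its information argument follows El Alaoui and Montanari (2022). Lemma 3.3 is the duality between maximum variance unfolding and fastest mixing (Sun et al., 2006).

Bounding the displacement of reversible walks goes back to the Markov type of Ball (1992). The forward and backward martingales in Lemma 3.4(c) are due to Lyons and Zheng (1988), and were used in normed spaces by Naor et al. (2006). Paying a factor $\log k$ in time to transfer a spectral gap to another norm is an idea of Naor (2017). Andoni et al. (2018) combined such inequalities with minimax arguments for nearest neighbor search.

To these we add the connection with privacy, and an operator $\Phi$ that satisfies both the energy bound (b) and the martingale bound (c) on fields that are not gradients.

## 4 Comparing General Functions with Sums

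We now show that accurate mechanisms for sums force $K$ to have the decompositions that Theorem 3.1 needs.

**Theorem 4.1** (Euclidean Error)**.** *Measure error in the Euclidean norm. For every $K$, every $f$ of sensitivity $K$, every $n\ge1$ and every $0<\rho\le1$, there is a $\rho$-zCDP mechanism for $f$ with error*
$$\lesssim\sqrt{\frac{1+L/n}{\rho}}\ \mathrm{Sum}_n(K).$$

In particular, take $\mathcal X=\{0,1\}^n$ and $\rho=1/10$. The optimal error for the hardest function of sensitivity $K$ is then $\Theta(\mathrm{Sum}_n(K))$.

Next, let sensitivity and error be measured in two possibly different norms, and let $K$ be the unit ball of the first. We treat two cases together.

- **Vectors.** Both norms on $\mathbb R^m$ are invariant under permutations and sign changes of coordinates. Put $\kappa=1$.
- **Matrices.** Both norms on $\mathbb R^{m\times m}$ depend only on singular values. Put $\kappa=m$.

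In either case $k=\kappa m$. We identify vectors with diagonal matrices. Let $\varphi(j)$ and $\psi(j)$ be the sensitivity norm and the error norm of a diagonal matrix with $j$ ones and all other entries zero. Define
$$\Delta_n=\max_{1\le j\le a\le\min\{m,\,nj\}}\ \frac{\psi(a)}{\varphi(j)}\sqrt{j\min\{\kappa,\ n/a\}}.$$

**Theorem 4.2** (Symmetric and Matrix Norms)**.** *In both cases, for every $n\ge1$,*
$$\mathrm{Sum}_n(K)\gtrsim\Delta_n/\sqrt{\log(2m)}.$$
*Conversely, for $0<\rho\le1$, every $f$ of sensitivity $K$ has a $\rho$-zCDP mechanism with error*
$$\lesssim\frac{1+L/n}{\rho}\,\log^5(2mL/\rho)\ \Delta_n.$$

*Example 2.* If both norms are $\ell_p$, or both are the Schatten $p$-norm, then
$$\Delta_n=\min\{n,m\}^{\max\{0,\,1/p-1/2\}}\sqrt{\min\{n,k\}}.$$
For the operator norm this is $\min\{m,\sqrt n\}$, while the Gaussian mechanism has error of order $m$. For the trace norm there are three regimes: $m^{3/2}$ when $m\le\sqrt n$, then $\sqrt{mn}$ until $m=n$, and $n$ afterwards. $\diamondsuit$

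We prove both theorems in Section 4.2, after two lower bounds for sums.

### 4.1 Two Reconstruction Bounds

Let $x$ be a uniform string of bits and let $\mathcal M$ be $(1,\frac14)$-differentially private. Any guess for $x_i$, based on $\mathcal M(x)$ and the other bits, is wrong with probability at least $1/5$. Indeed, its two error probabilities satisfy $1-\alpha\le e\beta+\frac14$ and $1-\beta\le e\alpha+\frac14$, so their average is at least $\frac{3}{4(1+e)}$.

Thus, if $p_i$ is the probability that $x_i=1$ given $\mathcal M(x)$ and any fixed subset of the other bits,
$$\mathbb E\min\{p_i,1-p_i\}\ge1/5.\tag{6}$$

**Lemma 4.3.** *For Euclidean error, all $v_1,\dots,v_n\in K$ and all $u_1,\dots,u_n\in\mathbb R^k$,*
$$\sum_i\langle u_i,v_i\rangle\le5\,\mathrm{Sum}_n(K)\max_{y\in B}\sum_i|\langle u_i,y\rangle|.$$

*Proof.* Let $z=\mathcal M(x)-\sum_ix_iv_i$. Given $\mathcal M(x)$ and all bits but $x_i$, the two possible values of $\langle u_i,z\rangle$ differ by $|\langle u_i,v_i\rangle|$. By (6), $\mathbb E|\langle u_i,z\rangle|\ge\langle u_i,v_i\rangle/5$. The left sides add up to at most $\mathbb E|z|\cdot\max_{y\in B}\sum_i|\langle u_i,y\rangle|$. Take the infimum over $\mathcal M$. □

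**Lemma 4.4.** *Let $n'\le n$, and let $v_1,\dots,v_{n'}\in K$ be orthogonal with $|v_i|^2=\gamma>0$. Put $G=\sum_ig_iv_i$, with independent uniform signs $g_i$. For every error norm,*
$$\mathrm{Sum}_n(K)\ge\frac{\gamma n'}{50\,\mathbb E\|G\|_*}.$$

*Proof.* Let $\mathcal M$ have error $R$. Given $\mathcal M(x)$, draw a posterior sample $x'$ one bit at a time, using fresh independent uniform variables $U_i\in[0,1]$. Set $x_i'=1$ exactly when $U_i\le p_i$, where $p_i$ is the posterior probability of a one given the earlier bits of $x'$. Set $g_i=1$ when $U_i\le1/2$, and $g_i=-1$ otherwise.

The $g_i$ are independent uniform signs, independent of $x$. Also $\mathbb Eg_ix_i'=\mathbb E\min\{p_i,1-p_i\}$. By (6), the variable $Z=\sum_ig_i(x_i'-x_i)$ has mean at least $n'/5$. Since $Z\le n'$, its positive part satisfies $\mathbb E\sqrt{Z_+}\ge\sqrt{n'}/5$.

Let $y=\sum_i(x_i'-x_i)v_i$. The pairs $(x,\mathcal M(x))$ and $(x',\mathcal M(x))$ have the same law, so $\mathbb E\|y\|\le2R$. Moreover $\gamma Z=\langle G,y\rangle\le\|G\|_*\|y\|$. Taking square roots and applying Cauchy–Schwarz gives $\gamma n'/25\le2R\,\mathbb E\|G\|_*$. □

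### 4.2 Proving the Comparison Theorems

*Proof of Theorem 4.1.* Put $R=\mathrm{Sum}_n(K)$. Consider the game in which a maximizer picks $(u,v)\in B\times K$, a minimizer picks $y\in B$, and the payoff is
$$\langle u,v\rangle-5R\,|\langle u,y\rangle|.$$
Let $\mu$ be a mixed strategy of the maximizer. Draw $n$ independent samples $(u_i,v_i)$ from $\mu$, and independent uniform signs $g_i$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991) give
$$\mathbb E\max_{y\in B}\frac1n\sum_i|\langle u_i,y\rangle|\le\max_{y\in B}\mathbb E_\mu|\langle u,y\rangle|+\frac2n\,\mathbb E\Big|\sum_ig_iu_i\Big|.$$
The last term is at most $2/\sqrt n$. By Lemma 4.3,
$$\mathbb E_\mu\langle u,v\rangle\le5R\max_{y\in B}\mathbb E_\mu|\langle u,y\rangle|+10R/\sqrt n.$$

The strategy sets are compact and the payoff is continuous. So the minimizer has a mixed strategy $\nu$ holding the payoff to at most $\eta=10R/\sqrt n$. Put $A=5R\,(\mathbb E_\nu yy^{\mathsf T})^{1/2}$. For every unit vector $u$ and every $v\in K$,
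$$\langle u,v\rangle\le5R\,\mathbb E_\nu|\langle u,y\rangle|+\eta\le|Au|+\eta.$$
The right side is the support function of $AB+\eta B$, so $K\subset AB+\eta B$. Also $\ell(A)\le(\mathrm{tr}\,A^2)^{1/2}\le5R$. Apply the Euclidean case of Theorem 3.1. □

For Theorem 4.2, let $\sigma_1(y)\ge\sigma_2(y)\ge\cdots$ be the singular values of $y$. We use three standard estimates for $m\times m$ matrices (see Tropp, 2012, 2015).

- A standard Gaussian element of our space has $\mathbb E\sigma_1\lesssim\sqrt{\kappa\log(2m)}$.
- A martingale with $T$ differences of operator norm at most 1 has $\mathbb E\sigma_1\lesssim\sqrt{T\log(2m)}$.
- If $\sum V_iV_i^{\mathsf T}\preceq sI$ and $\sum V_i^{\mathsf T}V_i\preceq sI$, then $\mathbb E\sigma_1(\sum g_iV_i)\lesssim\sqrt{s\log(2m)}$ for independent uniform signs $g_i$.

*Proof of Theorem 4.2.* Let $\mathcal J$ be the set of powers of two in $[1,m]$, and let $q=|\mathcal J|\le\log_2(2m)$. Define the norms $\|y\|_{(a)}=\frac1a\sum_{i\le a}\sigma_i(y)$. For every $a\le m$,
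$$\psi(a)\|y\|_{(a)}\le\|y\|\le\sum_{b\in\mathcal J}\psi(b)\|y\|_{(b)}.\tag{7}$$
The first inequality comes from keeping the top $a$ singular values and averaging over their permutations. The second comes from grouping the indices into intervals $[b,2b)$. We also use that $\varphi$ and $\psi$ are nondecreasing, and that $\psi(a)/a$ is nonincreasing.

*Lower bound.* We may assume that $m$ and the maximizing $j$ and $a$ are powers of two. To arrange this, round all three down, restrict to the corresponding submatrices, and halve $a$ if it then exceeds $nj$. This loses only a constant factor. Put $s=\lfloor j\min\{\kappa,n/a\}\rfloor\ge1$.

Index rows and columns by strings of $\log_2m$ bits. For strings $p$ and $z$, consider the signed permutation matrix with entry $(-1)^{\langle z,u\rangle}$ in position $(u,u\oplus p)$, for each $u$. Require $z$ to be supported on the last $\log_2j$ bits, and in the vector case require $p=0$. There are $j\kappa$ such matrices. Choose $s$ of them, $W_1,\dots,W_s$.

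Divide the rows into blocks of size $j$ according to their first $\log_2(m/j)$ bits. Let $P_1,\dots,P_{a/j}$ project onto distinct blocks. The matrices $V_{b,i}=P_bW_i$ are orthogonal, each has exactly $j$ nonzero singular values, and these all equal 1. There are $n'=sa/j\le n$ of them. They satisfy $\sum VV^{\mathsf T}\preceq sI$ and $\sum V^{\mathsf T}V\preceq sI$.

Apply Lemma 4.4 to the vectors $V_{b,i}/\varphi(j)\in K$, for which $\gamma=j/\varphi(j)^2$. Their signed sum $G$ has rank at most $a$. Von Neumann's trace inequality and (7) give $\|G\|_*\le a\,\sigma_1(G)/\psi(a)$. Therefore
$$\mathrm{Sum}_n(K)\gtrsim\frac{sa}{\varphi(j)^2}\cdot\frac{\psi(a)\,\varphi(j)}{a\sqrt{s\log(2m)}}\gtrsim\frac{\Delta_n}{\sqrt{\log(2m)}}.$$

*Upper bound.* Let $K_j$ consist of the elements of rank at most $j$ and operator norm at most 1. Every $v\in K$ has $\sigma_j(v)\le1/\varphi(j)$. Grouping singular values as before gives
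$$K\subset\sum_{j\in\mathcal J}K_j/\varphi(j).$$

Put $\beta(j,a)=\min\{\sqrt{j\kappa},\ \sqrt n,\ \sqrt{nj/a},\ nj/a\}$. We claim that, for all $j,a\le m$,
$$\psi(a)\,\beta(j,a)/\varphi(j)\le\Delta_n.\tag{8}$$
For $j\le a\le nj$ this is immediate. For $a<j$, compare with the term $(j,j)$ of $\Delta_n$, using $\psi(a)\le\psi(j)$. For $a>nj$, compare with the term $(j,nj)$, using $\psi(a)\,nj/a\le\psi(nj)$.

Fix $a\in\mathcal J$. We will apply Theorem 3.1 with error norm $\|\cdot\|_{(a)}$ and budget $\rho/q$. Writing $\Lambda=\log_2(2mL/\rho)$, the resulting $T$ is $\lesssim\Lambda^2L/\rho$.

Each $K_j$ can be treated in either of two ways. First, $K_j\subset\sqrt j\,B$, and $\ell(\sqrt j\,I)\lesssim\sqrt{qj\kappa}$. Second,
$$M_T(K_j)\lesssim\min\{\sqrt{qT},\ \sqrt{Tj/a},\ Tj/a\}.$$
These three bounds come from comparing $\|y\|_{(a)}$ with $\sigma_1(y)$, with $|y|/\sqrt a$, and with $\frac1a\sum_i\sigma_i(y)$.

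Let $\mathcal J_a$ be the set of $j\in\mathcal J$ with $\beta(j,a)=\sqrt{j\kappa}$, and take
$$A=\sum_{j\in\mathcal J_a}\frac{\sqrt j}{\varphi(j)}\,I,\qquad K'=\sum_{j\in\mathcal J\setminus\mathcal J_a}\frac{K_j}{\varphi(j)}.$$
Then $K\subset AB+K'$. Splitting each martingale difference among the summands of $K'$, and recentering the pieces, shows that $M_T(K')\le2\sum_{j\notin\mathcal J_a}M_T(K_j)/\varphi(j)$. By (8), Theorem 3.1 gives an estimate $y_a$ with
$$\psi(a)\,\mathbb E\|y_a-f(x)\|_{(a)}\lesssim q^{3/2}\Big(\sqrt{q/\rho}+1+T/n\Big)\Delta_n\lesssim\frac{1+L/n}\rho\,\Lambda^{7/2}\Delta_n.$$

Compute $y_a$ for every $a\in\mathcal J$, at total cost $\rho$. Output a point $y$ minimizing $\sum_a\psi(a)\|y-y_a\|_{(a)}$. By (7), the triangle inequality and the minimality of $y$,
$$\|y-f(x)\|\le2\sum_{a\in\mathcal J}\psi(a)\|y_a-f(x)\|_{(a)}.$$
There are $q\le\Lambda$ terms, so taking expectations completes the proof. □

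### 4.3 Bibliographic Notes and Discussion

Lemmas 4.3 and 4.4 belong to the family of reconstruction arguments begun by Dinur and Nissim (2003). The first is close to the directional variance bounds of Kasiviswanathan et al. (2010) and Edmonds et al. (2020). The decomposition in the proof of Theorem 4.1 is of the kind used by Nikolov et al. (2013) and Nikolov (2015). The sampling argument given here obtains it without logarithmic loss.

Two questions remain open. One is whether Theorem 4.1 has an analogue for $\ell_\infty$ error and arbitrary $K$. The other is whether the martingales in Theorem 3.1 can be replaced, in every norm, by sums of independent vectors.
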